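# When narrower is undecided: a dimension staircase for Bayesian parallel branching neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian parallel branching neural network (BPB-NN) of width $N$ trained on $P$ examples, each branch kernel is renormalized by the squared norm of that branch's readout. Zhang & Sompolinsky (2025) found that these norms split as the network narrows, and computed them from a single saddle point. We ask how many of the norms the posterior can leave undetermined. For $L$ linear branches and $P/N\to\alpha$, the answer is exactly $k=\min(L,\lfloor\alpha\rfloor)$. Whatever the data, every limiting posterior of the norms lies on finitely many $k$-dimensional Lipschitz graphs. Conversely, every probability law of $k$ norms is the limiting posterior for some graphs and labels. We also show that interchangeable branches can break their symmetry spontaneously precisely when $\alpha>L$, that is, when examples outnumber hidden units. Finally, the same ratio sets the cost of inference. For any number of branches, the posterior can be sampled in time polynomial in the input size with exponent $O(1+\alpha)$. Under the randomized exponential time hypothesis, no exponent $o(\alpha)$ is possible.

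## 1 Introduction

Kernel renormalization describes a Bayesian network by a few order parameters, evaluated at a minimum of an effective Hamiltonian. In the BPB-NN of Zhang & Sompolinsky (2025) there is one order parameter for each branch. These are equal at infinite width and separate as $\alpha=P/N$ grows, which those authors call symmetry breaking.

In their examples the branches have different kernels, so the data select the outcome. This leaves open whether a narrow network can be *undecided*, with macroscopically different branch norms coexisting in one posterior. We determine when this can happen and in how many independent directions.

The explanation comes from the trace term in their saddle point equation, which we call the *load* of a branch. The loads sum to less than $P$, and a branch can destabilize the posterior only if its load reaches $N$. Each undetermined norm therefore costs $N$ training examples, and we show that asymptotically it costs no more.

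**Contributions:**

1. We prove that, for arbitrary data, posterior fluctuations of the log-norms above the scale $N^{-1/2}$ have dimension at most $\lfloor\alpha\rfloor$ (Theorem 1).
2. We prove that $kN+O(1)$ training nodes suffice to approximate any prescribed law of $k$ norms, so the bound is attained at every $\alpha$ (Theorem 2).
3. We obtain sharp thresholds for a discontinuous narrow-to-wide transition, $\alpha=1$, and for spontaneous symmetry breaking, $\alpha=L$ (Theorem 3).
4. We give a sampler whose exponent depends on $\alpha$ and not on $L$, together with a matching conditional lower bound (Theorem 4).

## 2 Related works

**Kernel renormalization:** The theory began with deep linear networks (Li & Sompolinsky, 2021). Several coupled order parameters appear for convolutions (Aiudi et al., 2025), attention (Tiberi et al., 2024) and parallel branches (Zhang & Sompolinsky, 2025). The last work is the closest to ours. Finite linear networks are known to be exact Gaussian mixtures (Hanin & Zlokapa, 2023; Bassetti et al., 2025), and Section 3.2 is an instance of this representation. To our knowledge, the possible limits of the mixing law have not been determined for branching networks.

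**Phase transitions in Bayesian networks:** First-order transitions and broken symmetries are known for nonlinear networks (Rubin et al., 2024; van Meegen & Sompolinsky, 2025). Baglioni et al. (2026) find a cascade of transitions in which nonlinear units condense and kernel renormalization fails. Our transitions occur in linear networks, where it is exact.

**Variance components:** Our Hamiltonian is a Gaussian variance-component likelihood with gamma priors. Its convex–concave splitting is standard in sparse Bayesian learning (Wipf & Nagarajan, 2008). Multiple critical points and regions of concavity of such likelihoods are studied by Gross et al. (2012) and Zwiernik et al. (2017). The matrix facts in Lemma 1 are classical; the last is the concavity of a linear criterion in optimal design (Pukelsheim, 1993). Our contribution is to combine them into a convex cover whose consequences are sharp.

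**Posterior sampling:** Large width is known to simplify sampling (Hron et al., 2022). Tiwary et al. (2026) prove log-Sobolev inequalities for nonlinear two-layer classifiers when $N\gg P^2$, or $N\gg P$ for orthonormal inputs. Our model is simpler, but our guarantee covers every ratio $P/N$. Gridding a few unfavorable directions is an idea used by Koehler et al. (2022) for Ising models. There the directions form a fixed subspace, whereas here they change from point to point.

## 3 BPB-GCN

### 3.1 Architecture and Bayesian node regression

We use the branching graph convolutional network (BPB-GCN) of Zhang & Sompolinsky (2025). Let $A$ be the normalized adjacency matrix with self-loops, and let $X$ hold the $N_0$-dimensional node features. The outputs are

$$F=\frac1{\sqrt{LNN_0}}\sum_{l=1}^{L}A^{l-1}XW_la_l,\qquad W_l\in\mathbb R^{N_0\times N},\quad a_l\in\mathbb R^N .$$

All weights have independent $\mathcal N(0,\sigma_w^2)$ priors. Labels $Y\in\mathbb R^P$ are observed on $P$ nodes, with likelihood proportional to $\exp(-\|F|_P-Y\|^2/2T)$. The temperature $T>0$ may be arbitrarily small.

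### 3.2 Order parameters

Define

$$u_l=\frac{\|a_l\|^2}{N\sigma_w^2},\qquad \theta_l=\log u_l,\qquad K_l=\frac{\sigma_w^4}{LN_0}\big[A^{l-1}XX^{\top}A^{l-1}\big]\big|_P,\qquad C(u)=TI+\sum_l u_lK_l .$$

Under the prior, the $Nu_l$ are independent $\chi^2_N$ variables. Given the readouts, $Y\sim\mathcal N(0,C(u))$. At every finite size, the posterior density of $\theta$ is therefore proportional to $e^{-H}$, where

$$2H(u)=N\sum_l(u_l-\log u_l)+Y^{\top}C^{-1}Y+\log\det C. \tag{1}$$

This is the Hamiltonian of Zhang & Sompolinsky in rescaled variables. The density of $u$ is proportional to $e^{-U}$, with $U=H+\sum_l\log u_l$. Differentiating gives

$$2\,\partial_{\theta_l}H=N(u_l-1)-r_l+t_l,\qquad r_l=u_lY^{\top}C^{-1}K_lC^{-1}Y,\qquad t_l=u_l\operatorname{Tr}(C^{-1}K_l). \tag{2}$$

A *saddle point* is any zero of this gradient. One always exists, because $H\to\infty$ as $\|\theta\|\to\infty$.

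### 3.3 The load of a branch

We call $t_l\ge0$ the *load* of branch $l$. It is the effective number of degrees of freedom that the branch fits. The loads share a budget:

$$\sum_l t_l=P-T\operatorname{Tr}C^{-1}<P. \tag{3}$$

**Lemma 1.** *For any positive semidefinite kernels $K_l$:*

*(i) Along the line $s\mapsto(u_l(1+sv_l))_l$, the second derivatives at $s=0$ satisfy*

$$(Y^{\top}C^{-1}Y)''\ge0,\qquad(\log\det C)''\ge-\sum_lt_lv_l^2 .$$

*(ii) $\log\det C$ is convex in $\theta$.*

*(iii) $t_l$ is nonincreasing in $u_j$ for $j\ne l$, and $\{u:t_l(u)\le\nu\}$ is convex for every $\nu>0$.*

*Proof:* Put $Q_l=u_lC^{-1/2}K_lC^{-1/2}$ and $Q_v=\sum_lv_lQ_l$. Then $Q_l\succeq0$, $\sum_lQ_l\preceq I$ and $\operatorname{Tr}Q_l=t_l$. Since $\operatorname{Tr}Q_lQ_j\ge0$,

$$\operatorname{Tr}Q_v^2\le\sum_{l,j}\frac{v_l^2+v_j^2}{2}\operatorname{Tr}Q_lQ_j\le\sum_lt_lv_l^2 .$$

The two derivatives in (i) equal $2\|Q_vC^{-1/2}Y\|^2$ and $-\operatorname{Tr}Q_v^2$. Along $\theta+sv$, the second derivative of $\log\det C$ is $\sum_lt_lv_l^2-\operatorname{Tr}Q_v^2$. This proves (i) and (ii).

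The monotonicity in (iii) holds because $C^{-1}$ decreases with $u_j$. Convexity is trivial if $K_l=0$. Otherwise write $K_l=\Phi\Phi^{\top}$. By Cauchy–Schwarz,

$$\frac1{\operatorname{Tr}(C^{-1}K_l)}=\min\big\{\operatorname{Tr}(\Xi^{\top}C\,\Xi):\operatorname{Tr}(\Xi^{\top}\Phi)=1\big\}.$$

This is a minimum of affine functions of $u$, so it is concave. The condition $u_l\le\nu/\operatorname{Tr}(C^{-1}K_l)$ therefore defines a convex set. ∎

## 4 The dimension staircase

### 4.1 At most $\lfloor\alpha\rfloor$ norms are undetermined

For $S\subset\{1,\dots,L\}$, a *Lipschitz graph over $S$* is a set $\{x\in\mathbb R^L:x_{S^c}=\varphi(x_S)\}$ with $\varphi$ Lipschitz. For $S=\emptyset$ it is a point.

**Theorem 1 (the dimension theorem).** *Fix $L$. Let $N\to\infty$ and $P/N\to\alpha\in[0,\infty)$, with kernels, labels and temperature depending arbitrarily on $N$. Put $k=\min(L,\lfloor\alpha\rfloor)$. Take any centers $c_N\in\mathbb R^L$ and scales $\delta_N$ with $\sqrt N\delta_N\to\infty$.*

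*If the posterior law of $(\theta-c_N)/\delta_N$ converges weakly to a probability measure $\mu$, then $\mu$ is supported on a union of $\binom Lk$ Lipschitz graphs, one over each set of $k$ branches. In particular, its support has Hausdorff dimension at most $k$, and $\mu$ is a point mass if $\alpha<1$.*

*Proof:* There is nothing to prove if $k=L$. Otherwise choose $\gamma\in(0,1)$ such that $P\le(1-\gamma)(k+1)N$ for large $N$, and assume $N\ge4/\gamma$. For $|S|=k$ let

$$R_S=\{u:\ t_l(u)\le(1-\gamma)N\ \text{ for all }l\notin S\}.$$

These sets are convex by Lemma 1(iii). They cover $(0,\infty)^L$, because by Eq. 3 the $(k+1)$-th largest load is at most $P/(k+1)$.

Lemma 1(i) gives $2U''\ge\sum_l(N-2-t_l)v_l^2$. On $R_S$, the coefficients are at least $\gamma N/2$ outside $S$ and at least $-(k+1)N$ inside $S$. Hence

$$U+\frac{\gamma N}{4}\sum_{l\notin S}\log u_l-\frac{(k+1)N}{2}\sum_{l\in S}\log u_l$$

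is convex on $R_S$.

Take $u,u'\in R_S$, and put $x=\theta-\theta'$ and $\ell(s)=\log\cosh(s/2)$. Then

$$\log\frac{u_l+u_l'}2-\frac{\log u_l+\log u_l'}{2}=\ell(x_l).$$

With $\Lambda=2k(k+1)/\gamma$, midpoint convexity yields

$$U\Big(\frac{u+u'}2\Big)\le\frac{U(u)+U(u')}2-\frac{\gamma N}4\Big[\ell(\|x_{S^c}\|_\infty)-\Lambda\,\ell(\|x_S\|_\infty)\Big].$$

The function $\ell$ is convex with $\ell(0)=0$, and either $\Lambda=0$ or $\Lambda\ge1$. Thus $\ell(\Lambda s+\varrho)\ge\Lambda\ell(s)+\ell(\varrho)$ for $s,\varrho\ge0$. The bracket is therefore at least $\ell(\varrho)$ whenever

$$\|x_{S^c}\|_\infty\ge\Lambda\|x_S\|_\infty+\varrho. \tag{4}$$

Suppose that $\mathcal A,\mathcal A'\subset R_S$ are Borel sets and that every pair in $\mathcal A\times\mathcal A'$ satisfies Eq. 4. The Prékopa–Leindler inequality states that nonnegative measurable functions with $f_0(\frac{u+u'}2)^2\ge f_1(u)f_2(u')$ for all $u,u'$ satisfy $(\int f_0)^2\ge\int f_1\int f_2$. Let $p$ be the posterior density of $u$, and take $f_0=e^{-\gamma N\ell(\varrho)/4}p$, $f_1=p\mathbf 1_{\mathcal A}$ and $f_2=p\mathbf 1_{\mathcal A'}$. This gives the finite-size bound

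$$\mathbb P(\mathcal A)\,\mathbb P(\mathcal A')\le\cosh(\varrho/2)^{-\gamma N/2}. \tag{5}$$

Let $\mu_{N,S}$ be the law of $(\theta-c_N)/\delta_N$ restricted to the event $u\in R_S$. These measures are tight. Along a subsequence they converge to measures $\mu_S$ with $\mu\le\sum_S\mu_S$.

We claim that any $z,z'\in\operatorname{supp}\mu_S$ satisfy

$$\|(z-z')_{S^c}\|_\infty\le\Lambda\|(z-z')_S\|_\infty .$$

If not, there are open balls around $z$ and $z'$ on which this fails by a fixed margin $\varrho>0$. By Eq. 5, the product of their $\mu_{N,S}$-masses is at most $\cosh(\varrho\delta_N/2)^{-\gamma N/2}$, which tends to zero. But both masses have positive lower limit, a contradiction.

So $\operatorname{supp}\mu_S$ is the graph of a $\Lambda$-Lipschitz map on a subset of $\mathbb R^S$. McShane's theorem, applied to each coordinate, extends this map to $\mathbb R^S$. ∎

### 4.2 The undetermined norms can have any law

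**Theorem 2 (the universality theorem).** *Fix $1\le k\le L$, $T>0$ and $\sigma_w>0$. For every probability density on $\mathbb R^k$ and every $\epsilon>0$, there is an $n$ with the following property. For all $N\ge1$ and $P\ge kN+n$, some graph, features and labels make the posterior of $(\theta_1,\dots,\theta_k)$ lie within total variation distance $\epsilon$ of that density.*

*Consequently, for every $\alpha\ge k$ and every probability measure $\mu$ on $\mathbb R^k$, there are data with $P/N\to\alpha$ for which $(\theta_1,\dots,\theta_k)$ converges in law to $\mu$ and the other $\theta_l$ converge to $0$.*

The construction spends $N$ nodes per branch to cancel all but one unit of its prior. The remaining nodes then draw an arbitrary landscape. Write $\psi(x)=x-1-\log x\ge0$. Call the branches *interchangeable* if every permutation of the $K_l$ is induced by an orthogonal change of basis of $\mathbb R^P$ that fixes $Y$. We prove the following in Appendix A.

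**Proposition 1.** *Let $V$ be continuous with compact support in $(0,\infty)^k$, and let $B\ge1$ and $\epsilon>0$. There is an $n$ such that, for all $N\ge1$ and $P\ge kN+n$, some data set with $k$ branches has*

$$\begin{gathered}2H(u)=\mathrm{const}+\sum_{l=1}^k\psi(u_l)+V(u)+\mathrm{err}(u),\\ \mathrm{err}\ge-\epsilon\ \text{ everywhere},\qquad \mathrm{err}\le\epsilon\ \text{ on }[1/B,B]^k .\end{gathered} \tag{6}$$

*If $V$ is symmetric, these branches can be made interchangeable. Further branches with $K_l=0$ may be added.*

*Proof of Theorem 2:* Give the branches $l>k$ zero kernels. Their norms then follow the prior, independently of the rest, and so $\theta_l\to0$.

Let $\pi$ be the probability measure proportional to $\exp(-\frac12\sum_{l\le k}\psi(e^{\theta_l}))\,d\theta$. The target's density with respect to $\pi$ can be approximated in $L^1(\pi)$ by $f+\delta$, where $\delta>0$ and $f\ge0$ is continuous with compact support. We may therefore assume that the target is proportional to $e^{-V/2}\pi$, with $V=-2\log(1+f/\delta)$.

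Proposition 1, with tolerance $\epsilon'$, gives a posterior proportional to $e^{-(V+\mathrm{err})/2}\pi$, and

$$\big\|e^{-(V+\mathrm{err})/2}-e^{-V/2}\big\|_{L^1(\pi)}\le e^{\|V\|_\infty/2}\Big[e^{\epsilon'/2}-1+e^{\epsilon'/2}\,\pi\big(u\notin[1/B,B]^k\big)\Big].$$

This bound does not depend on $N$ or $P$, and it tends to zero as $\epsilon'\to0$ and $B\to\infty$. The first claim follows.

For the second claim, take $P=\lceil\alpha N+\sqrt N\rceil$, so that $P-kN\to\infty$. Approximate $\mu$ weakly by densities and use a diagonal sequence. ∎

Theorems 1 and 2 show that the largest dimension of a limiting posterior is exactly $\min(L,\lfloor\alpha\rfloor)$, at integer values of $\alpha$ as well.

### 4.3 Symmetry breaking and the narrow-to-wide transition

We now fix the data and study the minima of $H$. Taking $m$ block-diagonal copies of the data and width $mN$ replaces $H$ by $mH$. Minima of $H$ are thus phases of a thermodynamic limit with bounded kernels and labels, in which $N$ can be treated as a real parameter.

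**Theorem 3 (the threshold theorem).**

*(a) At every saddle point, the Hessian of $H$ has fewer than $\alpha=P/N$ nonpositive eigenvalues. A saddle point with all loads below $N$ is the unique global minimizer.*

*(b) For $\alpha\le1$ there is exactly one saddle point, and it depends smoothly on the width. For every open interval in $(1,\infty)$, there are data whose global minimizer jumps at a width with $\alpha$ in that interval.*

*(c) If $L\ge2$ branches are interchangeable and $\alpha\le L$, the global minimizer is unique and has $u_1=\dots=u_L$. For every rational $\alpha>L$, there are interchangeable branches for which every global minimizer has $L$ distinct norms.*

*Proof:* (a) By Lemma 1(i), $2H''\ge\sum_l(N-t_l)v_l^2$. By Eq. 3, fewer than $\alpha$ of these coefficients are nonpositive. This proves the first statement.

Now let $u$ be a saddle point, let $u'$ be arbitrary, and put $x_l=u_l'/u_l$. By convexity in $u$, passing from $u$ to $u'$ changes $Y^{\top}C^{-1}Y$ by at least $-\sum_lr_l(x_l-1)$. By convexity in $\theta$, it changes $\log\det C$ by at least $\sum_lt_l\log x_l$. Substituting $Nu_l-r_l=N-t_l$ from Eq. 2 gives

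$$2\,[H(u')-H(u)]\ge\sum_l\big(N-t_l(u)\big)\,\psi(u_l'/u_l), \tag{7}$$

which proves the second statement.

(b) If $P\le N$, all loads are below $N$. Uniqueness and smoothness follow from (a) and the implicit function theorem.

For the jump, use one branch. Pick $u^\circ$ with $\psi(u^\circ)=8$. Pick closed intervals $I_1$ around $1$ and $I_2$ around $u^\circ$, with $\psi\le1$ on $I_1$ and $\psi\ge7$ on $I_2$. Choose $V$ supported in $I_1\cup I_2$ such that $\psi+V\ge-10$, with equality at $1$ and at $u^\circ$.

Apply Proposition 1 with $\epsilon=1/4$ and a box containing both intervals. Take $N$ large, and $P\ge N+n$ such that $P/(N+\tau)$ lies in the prescribed interval for all $|\tau|\le1/2$. At width $N+\tau$,

$$2H=\mathrm{const}+(1+\tau)\psi+V+\mathrm{err}.$$

All minimizers lie in $I_1\cup I_2$. At $\tau=1/2$ they lie in $I_1$, since $(1+\tau)\psi+V\ge-6.5$ on $I_2$. At $\tau=-1/2$ they lie in $I_2$, since this function equals $-14$ at $u^\circ$ and is at least $-10.5$ on $I_1$. Hence the minimizer jumps.

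(c) On the diagonal $u_1=\dots=u_L$, interchangeability makes all $r_l$ equal and all $t_l$ equal. A minimizer of $H$ along the diagonal is therefore a saddle point. Its loads are below $P/L\le N$, so (a) applies.

For $\alpha>L$, choose a symmetric $V$ supported where all coordinates are distinct, with $\sum_l\psi(u^\circ_l)+V(u^\circ)=-1$ at some point $u^\circ$. Apply Proposition 1 with $\epsilon=1/4$, a box containing $u^\circ$, and $P=\alpha N\ge LN+n$. Then $2H-\mathrm{const}$ is at most $-3/4$ at $u^\circ$, and at least $-1/4$ wherever two coordinates agree. ∎

## 5 Sampling a narrow BPB-GCN

Given $u$, the readouts are uniform on spheres, and given the readouts, the hidden weights are Gaussian. Sampling the network thus reduces to sampling $u$. A grid over $u$ costs time exponential in $L$, but the convex cover lets us grid only the heavily loaded branches.

Let $\mathcal I$ be the bit length of the rational input $(K_l,Y,T)$, plus $N$. As usual, real outputs are produced to a prescribed precision.

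**Theorem 4 (the cost of narrowness).**

*(a) For $N\ge3$ and any number of branches, the posterior of $u$ can be sampled within total variation distance $\epsilon$ in expected time $(\mathcal I/\epsilon)^{O(1+\alpha)}$.*

*(b) Assume the randomized exponential time hypothesis: 3-SAT has no bounded-error algorithm that is subexponential in the number of variables. Then, for any computable $f$, no algorithm running in time $f(\alpha)\,\mathcal I^{o(\alpha)}$ can sample $u$ within distance $1/4$. Nor can such an algorithm estimate the mean predictor of a BPB-GCN at a test node within $1/4$.*

*(c) With $\alpha$ unrestricted, both tasks are NP-hard, even when kernel entries and labels are bounded by a polynomial in $P$.*

The proofs are in Appendix B.

## 6 Discussion

Replacing the order parameters by a single saddle point is safe for all data when $\alpha<1$. Beyond that, Eq. 7 gives a cheap test: if the loads at a computed solution are all below $N$, it is the global minimum. If some are not, every competing minimum must differ from it in one of those branches, and there are fewer than $\alpha$ of them.

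In the narrow width limit, $\alpha$ exceeds $L$, and Theorem 2 shows that the architecture then places no restriction on the limiting law of the norms. The robust branch learning observed by Zhang & Sompolinsky must therefore rest on properties of their data as well as on narrowness.

**Limitations:** Our upper bounds hold for all data, but the matching examples are constructed. We make no claim that real graphs attain them. Theorem 2 uses kernel entries and labels that grow with $N$, although the phases in Theorem 3 persist with bounded data. Theorem 4(b) uses entries of exponential size, and we do not know the optimal running time for polynomially bounded entries. The sampler is not intended to be practical. We treat linear branches with one hidden layer and no feature standardization after convolution. For nonlinear branches, our upper bounds apply to Eq. 1 with the corresponding kernels, but Eq. 1 is then no longer the exact posterior.

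## 7 Conclusion

A Bayesian branching network can leave one more branch norm undetermined each time $P/N$ reaches an integer, until all $L$ norms are free. Those norms can follow any law. The same count locates the onset of spontaneous symmetry breaking and, up to a constant factor, gives the exponent in the worst-case cost of inference.

## A Details on the universality construction

### A.1 Diagonal kernels on a graph

Make each training node vertex $0$ of its own cycle of length $2L+1$. On each cycle, $A$ averages a vertex with its two neighbors. Place features on vertices $0,\dots,L-1$ only. The matrix $\big((A^p)_{0j}\big)_{0\le p,j<L}$ is triangular with diagonal entries $3^{-p}$. The rows of $X,AX,\dots,A^{L-1}X$ at the training node can therefore be prescribed freely.

Given vectors $b_i\in[0,\infty)^L$ and numbers $y_i$, assign orthogonal feature directions to different training nodes, so that

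$$K_l=T\operatorname{diag}(b_{1l},\dots,b_{Pl}),\qquad Y_i=\sqrt T\,y_i .$$

Up to a constant, the *node* $(b,y)$ contributes

$$\log(1+b\cdot u)+\frac{y^2}{1+b\cdot u} \tag{8}$$

to $2H$. Nodes $(0,0)$ serve as padding. From now on, only the first $k$ coordinates of $b$ are used.

### A.2 Rational landscapes

**Lemma 2.** *Let $V(u)=\sum_{j=1}^Jc_j/(1+b_j\cdot u)$, with $c_j\in\mathbb R$ and nonzero $b_j\in[0,\infty)^k$. For $B\ge1$ and $\epsilon>0$, put*

$$G=\Big\lceil\max_j\big\{50,\ 2|c_j|,\ 2\log(1+B\|b_j\|_1),\ 2J/\epsilon\big\}\Big\rceil,\qquad n=2JG^4 .$$

*Then for all $N\ge1$ and $P\ge kN+n$, some list of $P$ nodes satisfies Eq. 6.*

*Proof:*

*Step 1: cancelling the prior.* Let $\eta=\epsilon/(4kNB^2)$, and let $\mathbf e_l$ be the $l$-th unit vector. For each $l$, take $N-1$ nodes $(\mathbf e_l/\eta,0)$ and one node $(\eta\mathbf e_l,\sqrt{(N-1)/\eta})$. We have

$$\frac1{\eta(1+\eta u_l)}=\frac1\eta-u_l+\frac{\eta u_l^2}{1+\eta u_l}.$$

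So these $N$ nodes and the prior term $N(u_l-\log u_l)$ add up to a constant, plus $\psi(u_l)$, plus the error

$$(N-1)\log(1+\eta/u_l)+\log(1+\eta u_l)+(N-1)\frac{\eta u_l^2}{1+\eta u_l}.$$

This error is nonnegative, and it is at most $2N\eta B^2=\epsilon/(2k)$ on $[1/B,B]$.

*Step 2: one term of either sign.* In Eq. 8, the fraction has a nonnegative coefficient and comes with a logarithm. We remove both restrictions by making logarithms and fractions cancel each other.

Fix a term $c/(1+b\cdot u)$ and put $q=G^4$ and $h=G^{-3}$. Take $q$ nodes with vector $b$, and one node with vector $e^{-ih}b$ for each $i=1,\dots,q$. Let $\phi(\tau)=\log(1+e^\tau)$. Write $\phi_i$ and $\phi_i'$ for the values of $\phi$ and $\phi'$ at $\log(b\cdot u)-ih$. The logarithms of these $2q$ nodes sum to

$$q\phi_0+\sum_{i=1}^q\phi_i=2q\,\phi_q+\sum_{i=0}^{q-1}(q+i)(\phi_i-\phi_{i+1}).$$

Since $|\phi'''|\le1$, the trapezoidal rule gives

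$$\Big|\phi_i-\phi_{i+1}-\frac h2(\phi'_i+\phi'_{i+1})\Big|\le\frac{h^3}{12}.$$

The sum therefore equals $2q\phi_q+\sum_{i=0}^qd_i\phi_i'+\rho(u)$. Here the $d_i$ are nonnegative constants, $d_0=qh/2=G/2\ge|c|$, and $|\rho|\le q^2h^3/6=1/(6G)$ for all $u$.

For $i\ge1$, give node $i$ the label $\sqrt{d_i}$. Give one of the nodes with vector $b$ the label $\sqrt{d_0+c}$, and give the others label $0$. Since $1/(1+e^{-ih}b\cdot u)=1-\phi_i'$, the terms $d_i\phi_i'$ cancel. The $2q$ nodes contribute

$$\mathrm{const}+\frac c{1+b\cdot u}+2q\phi_q+\rho .$$

The term $2q\phi_q$ is nonnegative. On the box we have $b\cdot u\le e^{G/2}$, and $G\ge50$ gives $2q\phi_q\le2G^4e^{-G/2}\le1/(2G)$. So the error is at least $-\epsilon/(2J)$ everywhere and at most $\epsilon/(2J)$ on the box.

Apply Step 2 to all $J$ terms, add the $kN$ nodes of Step 1, and pad to $P$ nodes. ∎

### A.3 Proof of Proposition 1

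We first show that the functions $1/(1+b\cdot u)$, for $b\in(0,\infty)^k$, span a dense subspace of $C_0([0,\infty)^k)$. Suppose a finite signed measure $\sigma$ annihilates them. Rescaling $b$ gives $\int(s+b\cdot u)^{-1}d\sigma=0$ for all $s>0$. By uniqueness of the Stieltjes transform, the image of $\sigma$ under $u\mapsto b\cdot u$ vanishes. Hence $\int e^{-b\cdot u}d\sigma=0$ for all such $b$, and $\sigma=0$ by uniqueness of the Laplace transform. The Hahn–Banach theorem gives density.

Now approximate $V$ uniformly within $\epsilon/2$ by a finite sum of these functions, and apply Lemma 2 with tolerance $\epsilon/2$.

If $V$ is symmetric, first average the sum over permutations of the coordinates. Lemma 2 uses the same $G$ for every term, so the resulting list of nodes is invariant under these permutations. The branches are then interchangeable. ∎

## B Details on sampling

### B.1 The algorithm: proof of Theorem 4(a)

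**Log-concave subroutine:** We use the following result (Applegate & Kannan, 1991; Lovász & Vempala, 2006). Let $\Omega\subset\mathbb R^L$ be a convex body with a membership oracle, lying between known concentric balls of radii $\varrho_-<\varrho_+$. Let $\widetilde U$ be convex on $\Omega$, with an evaluation oracle and oscillation at most $\omega\ge1$. In time polynomial in $L$, $\log(\varrho_+/\varrho_-)$, $\omega$ and $1/\epsilon'$, one can:

- sample from the density proportional to $e^{-\widetilde U}\mathbf 1_\Omega$ within distance $\epsilon'$;
- compute $\int_\Omega e^{-\widetilde U}$ to relative error $\epsilon'$, with probability at least $1-\epsilon'$.

The dependence on $\omega$ can be reduced to $\log\omega$. The ellipsoid method (Grötschel et al., 1988) finds $u^\circ\in\Omega$ with $\widetilde U(u^\circ)\le\min\widetilde U+1$ in time polynomial in $L$ and $\log(\omega\varrho_+/\varrho_-)$. Shrink the inner ball towards $u^\circ$ by the factor $1/\omega$. On the resulting ball, $\widetilde U\le\widetilde U(u^\circ)+1$. Hence the set $\{\widetilde U>\widetilde U(u^\circ)+1+s\}$ carries at most a fraction $(\omega\varrho_+/\varrho_-)^Le^{-s}$ of the mass. Discarding it for a polynomially large $s$ leaves a convex body with a known inner ball and polynomial oscillation.

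**Truncation:** Let $\kappa=2+(\|Y\|^2+\sum_l\operatorname{Tr}K_l)/T$. Then $0\le r_l\le\kappa-2$ and $t_l\le(\kappa-2)u_l$. By Eq. 2,

$$\partial_{\theta_l}H\le-\tfrac14\quad\text{if }u_l\le\tfrac1{2\kappa},\qquad\qquad \partial_{\theta_l}H\ge\tfrac12\quad\text{if }u_l\ge\kappa .$$

Translating $\theta_l$ gives $\mathbb P(|\theta_l|>\log(2\kappa)+s)\le2e^{-s/4}$.

Let $D$ be the least integer with $2^D\ge4\kappa(4L/\epsilon)^4$. Define grid points $s_j=2^{-D}(1+1/P)^j$, ending with the first point $s_{\max}\ge2^D$. There are $O(PD)$ of them. The box $\mathcal B=[s_0,s_{\max}]^L$ has posterior mass at least $1-\epsilon/2$.

**Convex pieces:** Put $\nu=N-2$ and $k=\min(L,\lfloor P/\nu\rfloor)\le3\alpha$. For each $S$ with $|S|=k$, and each vector $w=(w_l)_{l\in S}$ of grid points other than $s_0$, define

$$\Omega_{S,w}=\Big\{u\in\mathcal B:\ \frac{w_l}{1+1/P}\le u_l\le w_l\ \ (l\in S),\quad t_l(w,u_{S^c})\le\nu\ \ (l\notin S)\Big\}.$$

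Let $U_{S,w}$ be $U$ with $\log\det C(u)$ replaced by $\log\det C(w,u_{S^c})$. These pieces have four properties.

1. $\Omega_{S,w}$ is convex and $U_{S,w}$ is convex on it, by Lemma 1(iii) and (i). The logarithm of the oscillation of $U_{S,w}$ is polynomially bounded.
2. $\Omega_{S,w}$ contains a known cube of side $s_0/P$, since $u_l\le2s_0$ implies $t_l\le1\le\nu$.
3. On $\Omega_{S,w}$ we have $0\le U_{S,w}-U\le1/2$, since $C(u)\preceq C(w,u_{S^c})\preceq(1+1/P)C(u)$.
4. The pieces cover $\mathcal B$. Given $u$, let $S$ hold its $k$ largest loads, and round $u_S$ up to $w$. Any other load is at most $P/(k+1)<\nu$, and rounding does not increase it.

For each $S$, almost every point lies in at most one piece. So the function $\Gamma=\sum_{S,w}\mathbf 1_{\Omega_{S,w}}e^{-U_{S,w}}$ satisfies

$$e^{-1/2}e^{-U}\le\Gamma\le\binom Lke^{-U}\qquad\text{almost everywhere on }\mathcal B .$$

**Rejection:** We correct for overlaps as in Karp et al. (1989). Estimate the mass of every piece, choose a piece in proportion to its mass, and sample $u$ from it. Accept with probability $e^{-1/2}e^{-U(u)}/\Gamma(u)$, and otherwise draw again.

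With exact subroutines, this samples the posterior conditioned on $\mathcal B$. Each trial succeeds with probability at least $e^{-1/2}/\binom Lk$. There are $\binom Lk\,O(PD)^k$ pieces, so a subroutine accuracy $\epsilon'=(\epsilon/\mathcal I)^{O(k+1)}$ adds at most $\epsilon/2$ to the error. The expected running time is $(\mathcal I/\epsilon)^{O(k+1)}$. ∎

### B.2 The lower bound: proof of Theorem 4(b) and (c)

Consider $k\ge2$ variables with values in $\{1,\dots,M\}$, and a list of allowed value pairs for each pair of variables. We reduce satisfiability of this system to inference in a BPB-GCN with $L=k$, $\alpha=k+1$ and $T=\sigma_w=1$. The network will have size polynomial in $k$ and $M$.

**Cost function:** Add a value $0$. Call a pair of variables violated unless both are $0$, or both are nonzero and allowed. For $z\in\{0,\dots,M\}^k$, put

$$\chi(z)=\mathbf 1[z_1=0]+2\,\#\{\text{violated pairs}\}\le k^2 .$$

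Solutions have cost $0$, and $\chi(0)=1$. If there is no solution, then $\chi(z)\ge2-\mathbf 1[z_1=0]$ for all $z$.

**Smoothing:** Let $\beta=60k^3$ and $\Delta=2\log\beta$. For $s\in\mathbb R$, let $\zeta(s)$ be the $j\in\{0,\dots,M\}$ for which $-j\Delta$ is nearest to $s$. Let $E_0,\dots,E_k$ be independent standard exponentials, and put $\xi_l=\log(E_l/E_0)$. Applying $\zeta$ to each coordinate, define

$$\bar\chi(\theta)=\mathbb E\,\chi\big(\zeta(\theta-\xi)\big).$$

Pairs of the $\xi_l$ have the bivariate logistic law of Gumbel (1961). Conditioning on $E_0$ gives

$$\Pr(\theta_l-\xi_l\le s,\ \theta_j-\xi_j\le s')=\frac1{1+e^{-s}u_l+e^{-s'}u_j}.$$

The step function $\chi\circ\zeta$ is a constant plus a combination of $O(k^2M^2)$ indicators of such quadrants and of coordinate half-spaces. So, up to a constant, $\bar\chi$ has the form required by Lemma 2. Its coefficients are polynomially bounded, and its vectors have entries at most $e^{M\Delta}$.

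Let $\mathcal C_z$ be the cube $\|\theta+\Delta z\|_\infty\le1$. Since $\Pr(|\xi_l|\ge s)\le2e^{-s}$,

$$\bar\chi\le\chi(z)+2k^3e^{1-\Delta/2}\le\chi(z)+0.1\qquad\text{on }\mathcal C_z. \tag{9}$$

Also put

$$g(u)=\Pr\big(\zeta(\theta_1-\xi_1)=0\big)=\frac{\beta u_1}{1+\beta u_1}.$$

Then $\bar\chi\ge g$ always, and $\bar\chi\ge2-g$ if there is no solution.

**The network:** Let $\lambda$ be a sufficiently large constant multiple of $kM\Delta$. Apply Lemma 2 to $V=\lambda\bar\chi$, with $\epsilon=1$, $B=e^{M\Delta+1}$, $N=n+1$ and $P=(k+1)N$.

Replace the one padding node by $(\beta\mathbf e_1,1)$. Its contribution to $2H$ is nonnegative, and is $O(\Delta)$ on every cube $\mathcal C_z$. Add an unlabeled copy of its cycle, and use vertex $0$ of the copy as the test node. Given $u$, the mean predictor there is exactly $g(u)$.

Perturbing the vector and label of a node by relative error $\delta$ changes Eq. 8 by $O(\delta(1+y^2))$, uniformly in $u$. It changes $g$ by $O(\delta)$. Features and labels can thus be taken rational with polynomially many bits, while changing $H$ by at most $1$ and the conditional mean predictor by at most $0.01$.

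**The two cases:** Under the measure $\pi$ of Section 4.2, each cube $\mathcal C_z$ has mass at least $e^{-O(kM\Delta)}$. Suppose that on some event, $\bar\chi$ exceeds its maximum over one of these cubes by at least $0.1$. By Eq. 6, this event has posterior probability at most

$$\exp\big(-\lambda/20+O(kM\Delta)\big)\le0.01 .$$

- If $z$ is a solution, Eq. 9 lets us apply this to the event $\{g\ge0.2\}$ and the cube $\mathcal C_z$. So $g<0.2$ with probability at least $0.99$, and the mean predictor is at most $0.22$.
- If there is no solution, apply it to the event $\{g\le0.8\}$ and the cube $\mathcal C_0$. So $g>0.8$ with probability at least $0.99$, and the mean predictor is at least $0.78$.

A sample within distance $1/4$, or a mean predictor within $1/4$, therefore decides satisfiability with bounded error.

Taking the allowed pairs to be the edges of an $M$-vertex graph encodes $k$-Clique. An $f(k)M^{o(k)}$ algorithm for $k$-Clique gives a subexponential algorithm for 3-SAT (Chen et al., 2006). This proves (b).

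Taking $M=3$ encodes 3-colorability of a $k$-vertex graph. Then $B$, $G$, $N$ and $1/\eta$ are polynomial in $k$, so all kernel entries and labels are polynomially bounded. This proves (c). ∎
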